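# Polynomial-Time Bayesian Inference over All Meta-Trees

Claude

*Autonomous unpublished manuscript*

**Summary.** Nakahara and Matsushima calculate the posterior distribution of a decision tree when the feature at every node is given. The Bayes optimal prediction also requires a sum over these features, for which the known methods take superpolynomial time or have no time bound. We show that, for data generated from the model, the posterior over all shapes and features can be approximated in polynomial time once the leaves contain enough data. For Bernoulli leaves, the optimal excess risk is attained up to a polylogarithmic factor at every sample size. The features may have any unknown dependence, provided that their conditional probabilities are bounded below.

## 1. Introduction

A Bayesian decision tree has three unknowns: its shape, the features on its inner nodes, and the parameters on its leaves. When the features are given, the possible shapes form a meta-tree, and one recursion averages exactly over the other two unknowns [1, 2]. The average over the features is singled out as an open problem in [3], where it is treated by Markov chain Monte Carlo without a bound on the number of iterations. Exact summation [4, 5] visits about $K^d$ cells at depth $d$, where $K$ is the number of features. A sample of size $n$ can support a depth of order $\log n$, so this cost is not polynomial.

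Some restriction is necessary, because learning worst-case decision trees is hard under lattice assumptions [6]. However, the Bayes risk is an average over the prior. The relevant question is therefore whether the sum is tractable when the tree is drawn from the prior.

We answer this question under one condition on the unknown distribution of the features: given all the others, each feature takes each value with probability at least $\rho$. Write $L=O(\rho^{-2}\operatorname{polylog}(nK))$. All three algorithms below run in polynomial time.

1. If the branching probabilities are bounded away from one, the full posterior can be calculated with expected total variation error $n^{-A}$, plus the prior probability that some nonempty leaf expects fewer than $Ln^\eta$ data points. Here $A,\eta>0$ are arbitrary constants (Theorem 1).
2. For the same priors and Bernoulli leaves, there is a predictor whose excess risk is $O(L)$ times that of the Bayes optimal prediction. This holds for every sample size and every maximum depth (Theorem 2).
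3. For arbitrary branching probabilities, constant $\rho$ and depth $O(\log K)$, the posterior can be approximated from polynomially many data points (Theorem 3).

The method does not estimate the distribution of the features. It finds sample weights that imitate an intervention on a few features for trees simulated from the prior. The true tree is exchangeable with the simulated ones, so the same weights work for it. A tournament based on these interventions then ranks the features, and the product of the ranks along a true path is only polynomial.

## 2. Preliminaries

We use the model of [1], with the uniform prior on the features from [3]. Let $M,K,n\ge2$ and $[M]=\{1,\dots,M\}$. The nodes of the perfect tree $T_{\max}$ are the words $s$ over $[M]$ of length $|s|\le D_{\max}$. The root is $s_\lambda$, and the children of $s$ are $s1,\dots,sM$. Every node carries variables

$$z_s\sim\mathrm{Bernoulli}(g_s),\qquad k_s\sim\mathrm{Uniform}([K]),\qquad \theta_s\sim p(\theta),$$

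all independent, with $g_s=0$ at depth $D_{\max}$.

The tree $T$ consists of the nodes whose proper ancestors all have $z=1$. Its inner nodes $\mathcal I(T)$ are those with $z_s=1$, and its other nodes are the leaves $\mathcal L(T)$. With $\boldsymbol k=(k_s)_{s\in\mathcal I(T)}$,

$$p(T,\boldsymbol k)=\prod_{s\in\mathcal I(T)}\frac{g_s}{K}\prod_{s\in\mathcal L(T)}(1-g_s).\tag{1}$$

The *route* of $x\in[M]^K$ from a node moves from $v$ to its child $vx_{k_v}$ as long as $z_v=1$. The points $x_1,\dots,x_n$ are i.i.d. from an unknown distribution $P$, independently of the tree. Each $y_i$ is drawn independently from $p(y\mid\theta_v)$, where $v$ ends the route of $x_i$ from the root.

**Assumption 1.** $P$ has full support, and $P(x_j=a\mid x_{-j})\ge\rho$ for all $j$, $a$ and $x_{-j}$. The bound $\rho$ is known, $1/\rho$ is an integer, and $\rho$ may depend on $n$ and $K$.

This covers all Markov random fields of bounded width. It also covers every distribution after each coordinate is independently replaced, with probability $M\rho$, by a uniform value. By the chain rule, for $S\subseteq[K]$,

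$$P(x_S=u\mid x_{-S})\ge\rho^{|S|}.\tag{2}$$

**Assumption 2.** For a known statistic $\psi(y)\in[0,1]$, the mean $\mu_s=\mathbb E[\psi(y)\mid\theta_s]$ satisfies $\Pr(\mu_s\in\Gamma)\le c_0|\Gamma|^\gamma$ for every Borel set $\Gamma\subseteq\mathbb R$. Here $|\Gamma|$ is Lebesgue measure, $c_0\ge1$ and $0<\gamma\le1$.

By Hölder's inequality, it suffices that $\mu_s$ has a density in $L^p$ for some $p>1$. Every Bernoulli–beta and categorical–Dirichlet model qualifies.

**Assumption 3.** For a constant $\bar g\in(0,1)$, we have $g_s\le\bar g$ for all $s$.

This includes every constant $g_s<1$ and the branching probabilities of Bayesian CART [7]. Theorem 3 does not use it.

As in [1], the marginal likelihood

$$\mathrm{ml}(X)=\int\prod_{i:\,x_i\in X}p(y_i\mid\theta)\,p(\theta)\,d\theta$$

is assumed to be efficiently computable, and we take it to be positive. Arithmetic operations, evaluations of $\psi$ and draws from the prior have unit cost. "Polynomial time" means polynomial in $n$, $K$ and $D_{\max}$. Constants and exponents may depend on $M$, $\bar g$, the leaf model and the stated constants $A,\eta$, but not on $P$ or $\rho$.

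A *cell* is a pair $c=(s,X)$, where $X$ is empty or is a subcube obtained by fixing some features. The remaining features are *free*. Splitting $c$ on feature $j$ gives the cells $c[j,a]=(sa,X\cap\{x_j=a\})$. The features on the proper ancestors of $s$ determine its true cell $c_s=(s,X_s)$. Put $P_s=P(X_s)$, and let $n_s$ be the number of sample points in $X_s$.

Finally, let $h_s(x)$ be the number of moves on the route of $x$ from $s$. Let $f_s(x)=\mu_v$, where $v$ ends that route. These functions are defined even if $s\notin T$. They depend only on the variables at $s$ and below it.

## 3. Previous studies: summation over given features

Suppose that each nonempty cell $c$ has a set $J(c)$ of allowed features, with $J(c)=\emptyset$ at depth $D_{\max}$. Define

$$\mathcal F=\{(T,\boldsymbol k):\ k_s\in J(c_s)\text{ for every }s\in\mathcal I(T)\text{ with }X_s\ne\emptyset\}.$$

**Proposition 1** (cf. [1, 4, 5]). *For $c=(s,X)$, let $q(c)=1$ if $X=\emptyset$, and otherwise let*

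$$q(c)=(1-g_s)\,\mathrm{ml}(X)+\frac{g_s}{K}\sum_{j\in J(c)}\prod_{a\in[M]}q(c[j,a]).\tag{3}$$

*Then $q(s_\lambda,[M]^K)=\sum_{(T,\boldsymbol k)\in\mathcal F}p(T,\boldsymbol k)\,p(y^n\mid x^n,T,\boldsymbol k)$.*

This follows by expanding the products. The normalized terms of (3) are the probabilities of stopping and of splitting on $j$ under the posterior conditioned on $\mathcal F$. Below an empty cell, the posterior is the prior. Thus (3) represents the conditioned posterior exactly, and its predictive probability is the ratio of the root values with and without the new point. The cost is polynomial if only polynomially many nonempty cells are reachable by allowed splits.

With one given feature per node, (3) is the batch update of [1], apart from the factor $1/K$. With all features allowed, it is the exhaustive recursion underlying [4, 5]. For Markov chains on trees, polynomial mixing is known in a one-dimensional setting [8], and exponential lower bounds are known in several dimensions [9].

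The closest results are in learning theory. Jackson and Servedio [10] learn random Boolean trees of logarithmic depth in polynomial time under the uniform distribution. Worst-case trees of that depth can be learned under randomly perturbed product distributions [11], and juntas under randomly perturbed Markov random fields of logarithmic degree [12]. Under the binary form of Assumption 1, Awasthi, Feldman and Kanade [13] learn trees of logarithmic depth using local membership queries. To our knowledge, no earlier polynomial-time method works under Assumption 1 from i.i.d. data alone, even for prediction with a polynomially larger sample.

## 4. Main results: summation over all features

### 4.1 Choice of the allowed features

**Weights.** Let a nonempty subcube $X$ contain $m\ge1$ sample points, and write $\operatorname{avg}$ for the average over them. Let $S$ be a set of free features and $u\in[M]^S$. Write $x^u$ for $x$ with $x_S$ overwritten by $u$. Define

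$$\mathcal W=\{w\in[0,\rho^{-|S|}]^m:\ \operatorname{avg}w_i\le2,\ \ w_i=0\text{ unless }x_i=x_i^u\},$$

$$\Delta(w,\varphi)=\bigl|\operatorname{avg}\,(w_i-1)\varphi(x_i^u)\bigr|.$$

Take a distribution $\mathcal D$ of functions $[M]^K\to[0,1]$ and a tolerance $\tau\in(0,1]$. Draw $\varphi_1,\dots,\varphi_N$ independently from $\mathcal D$. Let $\hat w$ be the lexicographically least $w\in\mathcal W$ with $\Delta(w,\varphi_r)\le\tau$ for all $r$, or zero if there is none. Put

$$\hat e(u)=\operatorname{avg}\,\hat w_i\psi(y_i).\tag{4}$$

The vector $\hat w$ is found by linear programming and does not depend on the labels. Balancing weights of this kind come from causal inference [14]. Here the functions to be balanced will be drawn from the tree prior.

**Ranks.** For sufficiently large integer constants $C_1,\dots,C_4$, chosen in this order, set

$$H=\lceil C_1\ln(nK)\rceil,\quad N=(nK)^{C_2},\quad U=\lceil C_3\ln(nK)\rceil,\quad \Lambda=(nK)^{C_4}.$$

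Consider a nonempty cell $c=(s,X)$ with $|s|<\min\{H,D_{\max}\}$ and $m$ sample points. Every fixed feature gets rank $r_c(j)=1$. If $\rho^2m<U$, rank the free features $1,2,\dots$ by index. Otherwise, rank them as follows.

1. Let $\tau_c$ be the least number $2^{-i}$, $i\ge0$, with $\rho^2m\tau_c^2\ge U$. Let $\mathcal D$ be the prior law of $f_s$, with values rounded to multiples of $1/n$.
2. For distinct free $j,j'$ and $a,b\in\{1,2\}$, calculate (4) for the assignment $x_j=a,\ x_{j'}=b$, with tolerance $\tau_c$. Call the result $\hat e(j,a;j',b)$.
3. Put $\sigma(j\mid j')=\min_b|\hat e(j,1;j',b)-\hat e(j,2;j',b)|$. Say that $j$ *loses* to $j'$ if $\sigma(j\mid j')<\sigma(j'\mid j)$, breaking ties by index.
4. Sort the free features by increasing number of losses, and let $r_c(j)$ be the position of $j$.

Different cells use independent simulations. A simulated tree is generated only along the routes that are needed.

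**Allowed features.** Put $j\in J(c)$ if some sequence of splits from the root reaches $c$ and the product of its ranks, multiplied by $r_c(j)$, is at most $\Lambda$. Put $J(c)=\emptyset$ at depths at least $\min\{H,D_{\max}\}$.

Each reachable nonempty cell is determined by its word $s$ and one symbol per step. The symbol is either "fixed feature", of rank one, or the rank of a free feature. The sum of $(\text{rank})^{-2}$ over the symbols is at most $1+\pi^2/6<3$. Each sequence within the budget has $\prod(\text{rank})^{-2}\ge\Lambda^{-2}$. Hence at most

$$\Lambda^2\sum_{d\le H}(3M)^d=(nK)^{O(1)}$$

nonempty cells are reachable. We generate them level by level, keeping the least product of ranks for each cell. Therefore both $\mathcal F$ and (3) are calculated in polynomial time on every input.

### 4.2 Posterior distribution

Let $P_{\min}=\min\{P_s:s\in\mathcal L(T),\ X_s\neq\emptyset\}$. Let $\mathrm{TV}$ be the total variation distance between the posterior over all $(T,\boldsymbol k,\boldsymbol\theta)$ and the posterior conditioned on $\mathcal F$. Expectations are over the prior, the data and the simulations.

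**Theorem 1.** *Suppose that Assumptions 1–3 hold. There is a constant $\kappa$, depending only on $M,\bar g,\gamma$, with the following property. For any constants $A,\eta>0$, the polynomial-time algorithm above, with suitable $C_1,\dots,C_4$, satisfies*

$$\mathbb E\,\mathrm{TV}\le\Pr\bigl(nP_{\min}<Ln^\eta\bigr)+n^{-A},\qquad L=O\bigl(\rho^{-2}\ln^\kappa(nK)\bigr).$$

The proof uses three lemmas. The first transfers balance from the simulated functions to a new one. Its exchangeability step is the sampled-constraint argument of Calafiore and Campi [15].

**Lemma 1.** *In the construction of $\hat w$, suppose that the $m$ points are i.i.d. from $P(\cdot\mid X)$. Put*

$$\varepsilon_1=m/N+2(N+2)\exp(-m\rho^{|S|}\tau^2/3).$$

*(a) If $\varphi\sim\mathcal D$ is independent of the points and the simulations, then $\Pr(\Delta(\hat w,\varphi)>\tau)\le\varepsilon_1$.*

*(b) Suppose that, given the points, $\hat w$ and a function $f$, the $\psi(y_i)$ are independent with means $f(x_i)$. Then, except with probability $\varepsilon_1$,*

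$$|\hat e(u)-\operatorname{avg}f(x_i^u)|\le\Delta(\hat w,f)+\tau.$$

*Proof:* (a) Put $\varphi_{N+1}=\varphi$, and consider the weights

$$w_i^*=\frac{\mathbf 1\{x_{i,S}=u\}}{P(x_S=u\mid x_{i,-S})}.$$

They are at most $\rho^{-|S|}$ by (2). Since $S$ is free in $X$, their conditional mean given $x_{i,-S}$ is one. For a fixed function $\chi$ with values in $[0,1]$, the variable $(w_i^*-1)\chi(x_i^u)$ therefore has mean zero. Its absolute value and variance are at most $\rho^{-|S|}$.

Apply Bernstein's inequality to $\chi=1,\varphi_1,\dots,\varphi_{N+1}$. Except with probability $2(N+2)\exp(-m\rho^{|S|}\tau^2/3)$, the vector $w^*$ belongs to $\mathcal W$ and satisfies all $N+1$ constraints.

When these constraints are feasible, let $w^\circ$ be their lexicographically least solution in $\mathcal W$. The convex set $\{w\in\mathcal W:w<_{\rm lex}w^\circ\}$ and the $N+1$ convex constraint sets have no common point. By Helly's theorem, some subfamily of at most $m+1$ sets has no common point. This subfamily includes the first set, because all the others contain $w^\circ$.

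Thus there are at most $m$ constraints whose individual removal changes the solution. By exchangeability, the probability that the system is feasible and constraint $N+1$ is one of these is at most $m/(N+1)$. In the remaining feasible cases $\hat w=w^\circ$, which proves (a).

(b) We have $\hat w_if(x_i)=\hat w_if(x_i^u)$ and $\sum_i\hat w_i^2\le2m\rho^{-|S|}$. By Hoeffding's inequality, $|\operatorname{avg}\hat w_i(\psi(y_i)-f(x_i))|>\tau$ has probability at most $2\exp(-m\rho^{|S|}\tau^2)$. $\square$

Fix $\nu\in(0,\gamma]$ with $(3M)^\nu\bar g<1$, and put $c_1=c_0/(1-(3M)^\nu\bar g)$.

**Lemma 2.** *Fix a node $s$ and finitely many points. Let $F$ and $h$ be the averages of $f_s$ and $h_s$ over these points. Then $\Pr(h>U)\le c_1e^{-\nu U}$. Moreover, let $\Gamma$ be a Borel set determined by the variables $z,k$ at and below $s$, with $|\Gamma|\le\varepsilon(1+h)$ for a fixed $\varepsilon$. Then*

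$$\Pr(F\in\Gamma)\le c_1\varepsilon^\nu.$$

*Proof:* For each point, $\Pr(h_s(x)\ge d)\le\bar g^d$. Jensen's inequality gives $\mathbb E(3M)^{\nu h}\le c_1/c_0$, and Markov's inequality gives the first claim.

Condition on the variables $z,k$. Then $F=\sum_v\pi_v\mu_v$, where $\pi_v$ is the fraction of routes ending at $v$. The routes form a prefix code of mean length $h$, so the entropy of $\pi$ is at most $h\ln M$. Hence some $\pi_v$ is at least $M^{-h}$. Conditioning also on all other leaf means, Assumption 2 bounds the probability of $F\in\Gamma$ by

$$\min\{1,c_0(|\Gamma|M^h)^\gamma\}\le c_0(|\Gamma|M^h)^\nu\le c_0\varepsilon^\nu(3M)^{\nu h}.$$

Taking expectations proves the second claim. $\square$

Call $s$ *missed* if $s\in\mathcal I(T)$, $X_s\ne\emptyset$ and $k_s\notin J(c_s)$. Let $\mathcal E_s$ be the $\sigma$-field generated by $x^n$ and the variables $z,k$ at $s$ and its ancestors.

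**Lemma 3.** *Let $\kappa=3+4/\nu$ and $A\ge1$. The constants can be chosen so that $\bar g^H\le(nK)^{-A-1}$ and the following holds for some $L$ with $H\le L=O(\rho^{-2}\ln^\kappa(nK))$. There is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le(nK)^{-A}$ such that, whenever $|s|<H$, $s\in\mathcal I(T)$ and $P_s>0$,*

$$\Pr(\mathcal G\text{ holds and }s\text{ is missed}\mid\mathcal E_s)\le\left(\frac{L}{nP_s}\right)^A.\tag{5}$$

*Proof:* Choose $C_1$ to obtain the bound on $\bar g^H$.

*Step 1: accuracy at the true cells.* Let $\mathcal G$ be the event that the following statements hold for every $s\in\mathcal I(T)$ with $|s|<H$ and $nP_s\ge2U/\rho^2$. Averages are over the sample points in $X_s$.

- (i) $n_s\ge nP_s/2$.
- (ii) Each $\hat e(j,a;j',b)$ at $c_s$ is within $3\tau_{c_s}$ of $\operatorname{avg}f_s(x_i^{j\leftarrow a,\,j'\leftarrow b})$.
- (iii) $\operatorname{avg}h_{sa}(x_i^{k_s\leftarrow a})\le U$ for $a=1,2$.

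Condition on the variables at the proper ancestors of $s$. They determine $X_s$ and whether $s\in T$. By the Chernoff bound, (i) fails with probability at most $e^{-U/4}$.

Condition further on which sample points lie in $X_s$, but not on $z_s$. These points are i.i.d. from $P(\cdot\mid X_s)$, and the rounded $f_s$ is an independent draw from $\mathcal D$. Rounding changes $\Delta$ by at most $3/n\le\tau_{c_s}$. Thus Lemma 1 bounds the failure probability of (ii). Lemma 2 bounds that of (iii).

There are at most $M^H$ nodes to consider, so

$$\Pr(\mathcal G^c)\le M^H\Bigl[e^{-U/4}+8K^2\bigl(n/N+2(N+2)e^{-U/3}\bigr)+2c_1e^{-\nu U}\Bigr].$$

Choosing $C_2$ and then $C_3$ makes this at most $(nK)^{-A}$.

*Step 2: losses of a true feature.* Define

$$L=16\,(146^\nu c_1H)^{4/\nu}\,U^3\rho^{-2}.$$

Condition on $\mathcal E_s$. We may assume $nP_s\ge L$, since otherwise (5) is trivial. Let $s_0,\dots,s_d=s$ be the path from the root, and put $\tau=(8U/(\rho^2nP_s))^{1/2}\le1$. On $\mathcal G$, every tolerance used on this path is at most $\tau$.

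Fix $t\le d$, and suppose that $j=k_{s_t}$ is free in $X_{s_t}$. Choose $o\in\{1,2\}$ so that the child $s_to$ is off the path. Averaging over the sample points in $X_{s_t}$, put

$$F=\operatorname{avg}f_{s_to}(x_i^{j\leftarrow o}),\qquad F_{j'b}=\operatorname{avg}f_{s_to}(x_i^{j\leftarrow o,\,j'\leftarrow b}),\qquad h=\operatorname{avg}h_{s_to}(x_i^{j\leftarrow o}).$$

Here $j'\ne j$ is free and $b\in\{1,2\}$. Let $I_{j'}$ be the fraction of the points $x_i^{j\leftarrow o}$ whose route from $s_to$ reads feature $j'$. Changing a feature that is not read leaves the route unchanged. Therefore

$$|F_{j'b}-F|\le I_{j'},\qquad|F_{j'1}-F_{j'2}|\le I_{j'},\qquad\sum_{j'}I_{j'}\le h.\tag{6}$$

Define $G,G_{j'b},h',I'_{j'}$ in the same way with $3-o$ in place of $o$. They also satisfy (6).

On $\mathcal G$, statement (ii) gives

$$\sigma(j\mid j')\ge\min_b|F_{j'b}-G_{j'b}|-6\tau,\qquad \sigma(j'\mid j)\le I_{j'}+6\tau.$$

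Consequently, if $j$ loses to $j'$, then

$$\min_b|F-G_{j'b}|\le2I_{j'}+12\tau\le\max\{4I_{j'},24\tau\}.\tag{7}$$

Define

$$R_t=\#\{j':\min_b|F-G_{j'b}|\le4I_{j'}\},\qquad B_t=\mathbf 1\{h'\le U,\ \min_{j',b}|F-G_{j'b}|\le24\tau\}.$$

If $k_{s_t}$ is already fixed in $X_{s_t}$, put $R_t=B_t=0$.

Suppose that $\mathcal G$ holds and $B_t=0$. By (iii) and (7), $j$ has at most $R_t$ losses. If its rank is $r$, the first $r$ features each have at most $R_t$ losses, and they play $r(r-1)/2$ games among themselves. Hence

$$r_{c_{s_t}}(k_{s_t})\le2R_t+1.\tag{8}$$

This also holds for a fixed feature. In every case the rank is at most $K$.

*Step 3: conditional tail bounds.* Let $\mathcal H_t$ be generated by $\mathcal E_s$ and all variables below $s_t$ outside the subtree rooted at $s_to$. Given $\mathcal H_t$, that subtree still follows the prior. The quantities $G,G_{j'b},h',I'_{j'}$ are fixed.

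The intervals with centers $G_{j'b}$ and radii $4I_{j'}$ have total length at most $16h$. The points lying in at least $r$ of them therefore have measure at most $16h/r$. Lemma 2 gives $\Pr(R_t\ge r\mid\mathcal H_t)\le c_1(16/r)^\nu$. Thus, for a constant $c_2\ge1$,

$$\mathbb E[(2R_t+1)^{\nu/2}\mid\mathcal H_t]\le c_2.\tag{9}$$

Next suppose $h'\le U$, and put $\zeta=\sqrt{U\tau}\ge\tau$. Consider the intervals with centers $G_{j'b}$ and radius $24\tau$. At most $U/\zeta$ features have $I'_{j'}>\zeta$, and their intervals have total length at most $96\zeta$. All other intervals lie within $25\zeta$ of $G$. The union therefore has measure at most $146\zeta$, and Lemma 2 gives

$$\mathbb E[B_t\mid\mathcal H_t]\le\omega:=146^\nu c_1(U\tau)^{\nu/2}.\tag{10}$$

If $h'>U$, then $B_t=0$ and (10) also holds.

*Step 4: multiplication along the path.* For $t'>t$, both $R_{t'}$ and $B_{t'}$ are $\mathcal H_t$-measurable. We can therefore apply (9) and (10) successively, starting with the smallest index. For every positive integer $W$,

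$$\mathbb E\Bigl[\prod_{t\le d}(2R_t+1)^{\nu/2}\Bigm|\mathcal E_s\Bigr]\le c_2^H,\qquad \Pr\Bigl(\sum_{t\le d}B_t\ge W\Bigm|\mathcal E_s\Bigr)\le(H\omega)^W.$$

The definition of $L$ gives $H\omega=(L/(2nP_s))^{\nu/4}$. With $W=\lceil4A/\nu\rceil$, the second bound is at most half the right side of (5).

Put $\Lambda_0=(2c_2^Hn^A)^{2/\nu}$. By Markov's inequality, $\prod_t(2R_t+1)>\Lambda_0$ has probability at most $n^{-A}/2$. This is also at most half the right side of (5).

Outside these two events, on $\mathcal G$, inequality (8) bounds the product of the true ranks by $K^W\Lambda_0=(nK)^{O(1)}$. Choose $C_4$ so that this is at most $\Lambda$. Then $s$ is not missed. $\square$

*Proof of Theorem 1:* Conditioning a distribution on a set changes it, in total variation, by the probability of the complement. The set $\mathcal F$ is determined by the data and by independent simulations. Therefore

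$$\mathbb E\,\mathrm{TV}=\mathbb E\,p(\mathcal F^c\mid x^n,y^n)=\Pr((T,\boldsymbol k)\notin\mathcal F).\tag{11}$$

Apply Lemma 3 with $A'=\max\{A+2,(A+3)/\eta\}$, and put $\xi=Ln^{\eta-1}$. If $P_{\min}\ge\xi$, every nonempty cell of $T$ has probability at least $\xi$. In that case $(T,\boldsymbol k)\notin\mathcal F$ implies one of three events.

- $\mathcal G$ fails. This has probability at most $n^{-A'}$.
- A node of $T$ at depth $H$ has $P_s\ge\xi$. The expected sum of $P_s$ over the nodes of $T$ at that depth is at most $\bar g^H$. So this has probability at most $n\bar g^H\le n^{-A'}$.
- $\mathcal G$ holds and a node with $|s|<H$ and $P_s\ge\xi$ is missed. The tree has at most $H/\xi\le n$ such nodes. By (5), this has probability at most $n^{1-\eta A'}$.

The sum is at most $3n^{-A-2}\le n^{-A}$. $\square$

By (2), a tree of depth $d$ has $P_{\min}\ge\rho^d$. Thus the first term of Theorem 1 vanishes if $n\rho^{D_{\max}}\ge Ln^\eta$.

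The depth need not be bounded. Fix $\rho$, suppose $\ln K\le n^{1/(2\kappa)}$, and take $\eta=1/4$. Then $L=O(\sqrt n)$, so for large $n$ the first term is at most the probability that $T$ reaches a depth of order $\ln n$. If $g_s\le(1+|s|)^{-\beta_0}$, depth $d$ is reached with probability at most $M^d(d!)^{-\beta_0}$. If $g_s\le1/M$, the tree is dominated by a critical branching process, which dies out. Therefore, the following holds.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with fixed $\rho$, and let $n\to\infty$ with $\ln K\le n^{1/(2\kappa)}$. Uniformly in $P$, $K$ and $D_{\max}$:*

*(a) If $g_s=\alpha_0(1+|s|)^{-\beta_0}$ for $|s|<D_{\max}$, with $0<\alpha_0<1$ and $\beta_0>0$ as in [7], then $\mathbb E\,\mathrm{TV}=O(n^{-A})$ is attained in polynomial time for every fixed $A$.*

*(b) If $g_s\le1/M$, then $\mathbb E\,\mathrm{TV}\to0$ is attained in polynomial time.*

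For any loss with values in $[0,1]$, the decision based on the calculated posterior has Bayes risk within $2\,\mathbb E\,\mathrm{TV}$ of the optimum.

### 4.3 Prediction at every sample size

We now allow any number of leaves that are too small to be learned. Let $y$ be Bernoulli, with a fixed $\mathrm{Beta}(\alpha,\beta)$ prior. For a predictive distribution $\hat p$ and a new point $x\sim P$, define the excess logarithmic loss

$$\mathcal R(\hat p)=\mathbb E\,\mathrm{KL}\bigl(p(\cdot\mid x,T,\boldsymbol k,\boldsymbol\theta)\,\big\|\,\hat p(\cdot\mid x)\bigr).$$

Let $\mathcal R_n^*$ be its minimum over all predictors based on $n$ data points. The Bayes optimal prediction over all shapes and features attains this minimum.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold. There is a polynomial-time predictor $\hat p$ such that, for every $n\ge4$, $K$, $D_{\max}$ and $P$,*

$$\mathcal R(\hat p)\le C\rho^{-2}\ln^\kappa(nK)\,\mathcal R_n^*.$$

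*Proof:* Put

$$\Phi=\mathbb E\sum_{s\in\mathcal L(T)}\min\{P_s,1/n\}\ \ge\ 1/n.$$

The variable $z_s$ is independent of the pair consisting of $P_s$ and the event $s\in T$. Hence

$$\mathbb E\sum_{s\in T}\min\{P_s,1/n\}\le\Phi/(1-\bar g).\tag{12}$$

*Lower bound.* Revealing $(T,\boldsymbol k)$ can only reduce the minimum risk. The expected posterior variance of a leaf parameter after $n_s$ observations is $\mathrm{Var}(\theta)(\alpha+\beta)/(\alpha+\beta+n_s)$. Pinsker's inequality, followed by Jensen's inequality in $n_s$, gives

$$\mathcal R_n^*\ge2\,\mathrm{Var}(\theta)\,\mathbb E\sum_{s\in\mathcal L(T)}\frac{(\alpha+\beta)P_s}{\alpha+\beta+nP_s}\ge c\,\Phi\tag{13}$$

for a constant $c>0$.

*The predictor.* Construct $\mathcal F$ from the first $n'=\lfloor n/2\rfloor$ data points, using Lemma 3 with $A=1$. On the other $n''=n-n'$ points, let $Q$ be the Bayes mixture whose prior is conditioned on $\mathcal F$. Let $\hat p$ be the average of its predictive distributions after $0,1,\dots,n''-1$ of these points. Proposition 1 calculates it in polynomial time.

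This averaging is a standard device [16]. The chain rule and convexity of relative entropy give

$$\mathcal R(\hat p)\le\frac1{n''}\,\mathbb E\ln\frac{p(y''\mid x'',T,\boldsymbol k,\boldsymbol\theta)}{Q(y''\mid x'')},\tag{14}$$

where $(x'',y'')$ is the second part of the sample.

*A comparison tree.* Obtain $T^\circ$ from $T$ by stopping at every node that has $P_s<1/n$, has depth $H$, or is missed. With its inherited features $\boldsymbol k^\circ$, this tree belongs to $\mathcal F$.

Call a leaf of $T^\circ$ *cut* if it is an inner node of $T$. Let $Z$ be the sum of $P_s$ over the cut leaves. Lemma 3 and (12) give

$$\mathbb EZ\le\bar g^H+\Pr(\mathcal G^c)+\mathbb E\sum_{s\in T}\bigl(\min\{P_s,1/n\}+\min\{P_s,L/n'\}\bigr)=O(L\Phi).$$

Every inner node of $T^\circ$ has $P_s\ge1/n$. So (12) also gives $\mathbb E|T^\circ|=O(n\Phi)$, where $|T^\circ|$ is the number of nodes. Since $g\ln(1/g)\le1$,

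$$\mathbb E\sum_{s\in\mathcal I(T^\circ)}\ln\frac1{g_s}\le\mathbb E\sum_{s\in T:\,P_s\ge1/n}g_s\ln\frac1{g_s}=O(n\Phi).$$

Together with (1) and Assumption 3, these bounds imply $\mathbb E[-\ln p(T^\circ,\boldsymbol k^\circ)]=O(n\Phi\ln K)$.

Give each cut leaf the parameter $1/2$ and every other leaf its true parameter. Call the result $\boldsymbol\theta^\circ$. By Stirling's formula, the beta marginal likelihood of at most $n$ binary observations is at least $n^{-C'}$ times their maximum likelihood, for a constant $C'$. Therefore

$$Q(y''\mid x'')\ge p(T^\circ,\boldsymbol k^\circ)\,n^{-C'|T^\circ|}\,p(y''\mid x'',T^\circ,\boldsymbol k^\circ,\boldsymbol\theta^\circ).$$

Given the true model, $T^\circ$ is independent of $(x'',y'')$. Replacing the true model by $(T^\circ,\boldsymbol k^\circ,\boldsymbol\theta^\circ)$ thus costs at most $Z\ln2$ in expected log loss per point. Substitution into (14) gives

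$$\mathcal R(\hat p)=O(\Phi\ln(nK)+L\Phi)=O(L\Phi).$$

The theorem follows from (13). $\square$

At most $M^d$ leaves have depth at most $d$, and the deeper leaves have expected total probability at most $\bar g^{d+1}$. Taking $d=\lfloor\frac12\log_Mn\rfloor$ gives $\Phi\le n^{-1/2}+\bar g^{(\log_Mn)/2}$. Therefore, the following holds.

**Corollary 2.** *Suppose that Assumption 3 holds and the leaves are Bernoulli–beta. Draw the features from an arbitrary distribution. Before generating the label, independently replace each feature by a uniform value with probability $M\rho$. Then excess risk $\varepsilon$ is attained from $\operatorname{poly}(\log K,1/\rho,1/\varepsilon)$ data points, in time $\operatorname{poly}(K,D_{\max},1/\rho,1/\varepsilon)$.*

In particular, an inverse-polynomial amount of noise suffices for polynomial time.

### 4.4 Arbitrary branching probabilities

The last result removes Assumption 3 at the price of a larger sample. It includes the perfect tree, for which $g_s=1$ above the last level. Sets of features are grown one element at a time, as in [11, 13], with Lemma 1 taking the place of membership queries.

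**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $D=D_{\max}\ge1$ and $0<\delta<1/2$. There is a constant $C$ such that, if*

$$n\ge(M/\rho)^{CD}\delta^{-C}\ln K,$$

*then a polynomial-time algorithm constructs a set $\mathcal F$ with $\mathbb E\,\mathrm{TV}\le\delta$ and evaluates (3) on it.*

*Proof:* Put $\Omega=(2M)^D$ and $N=\lceil20nK\Omega^4/\delta\rceil$. Let $\tau$ be the largest power of two with $\Omega c_0(8\Omega^2\tau)^\gamma\le\delta/2$. For large $C$, the quantity $\varepsilon_1$ of Lemma 1, with $m=n$ and $|S|\le D$, satisfies

$$5K\Omega^4\varepsilon_1\le\delta/2.\tag{15}$$

*The algorithm.* Define $\mathcal D$ as follows. Choose a word $a_1\cdots a_d$ uniformly among the at most $2M^D$ words of length at most $D$. Choose $j_1,\dots,j_d$ independently and uniformly from $[K]$. Return the indicator of $\{x_{j_1}=a_1,\dots,x_{j_d}=a_d\}$.

To test a set $S$, calculate $\hat e(u)$ on the whole sample for every $u\in[M]^S$. Let $\Pi_S$ be the operator that successively subtracts from a function of $u$ its uniform average over each coordinate in $S$. Its norm on bounded functions is at most $2^D$. It annihilates every function that ignores some coordinate. Accept $S$ if $\|\Pi_S\hat e\|_\infty>2\Omega\tau$.

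Start by accepting $\emptyset$. For each accepted $S$ with $|S|<D$, test every $S\cup\{j\}$ not yet tested. If more than $\Omega$ sets are accepted, stop and allow no splits. Otherwise, allow $j$ at a cell of depth less than $D$ with fixed features $S$ exactly when $S\cup\{j\}$ is accepted. At most $2M^{2D}\Omega$ nonempty cells are reachable, so the total time is polynomial.

*Accuracy.* Put $e(u)=\operatorname{avg}f_{s_\lambda}(x_i^u)$. Fix a feature $j$ and a subset $V$ of the proper ancestors of some leaf of $T_{\max}$. There are at most $K\Omega$ such choices. Condition on $(k_v)_{v\in V}$, put $S=\{k_v:v\in V\}\cup\{j\}$, and suppose $|S|\le D$.

For a node $s$, let $\chi_s$ be the indicator of the conditions that define $X_s$ at its proper ancestors outside $V$. This function is independent of the sample points and the simulations, and its conditional law is at most $2M^D\mathcal D$. By Lemma 1(a),

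$$\Pr(\Delta(\hat w,\chi_s)>\tau)\le2M^D\varepsilon_1.$$

On the points $x^u$, the indicator of $X_s$ is either identically zero or equal to $\chi_s$. If all these imbalances are at most $\tau$, summing over the leaves gives $\Delta(\hat w,f_{s_\lambda})\le M^D\tau$.

Now apply Lemma 1(b), and take a union bound over $V,j,u,s$. By (15), except with probability $\delta/2$, every such $S$ satisfies $\|\hat e-e\|_\infty\le2M^D\tau$. Hence

$$\|\Pi_S\hat e-\Pi_Se\|_\infty\le2\Omega\tau.\tag{16}$$

*No false acceptance.* Call $S$ a *path set* if all its features occur above a single leaf of $T$. There are at most $\Omega$ path sets. If $S$ is not a path set, each leaf indicator ignores some feature of $S$, so $\Pi_Se=0$. By induction, (16) applies to every tested set and only path sets are accepted. In particular, the algorithm does not stop early.

*Acceptance of the true sets.* Let $s\ne s_\lambda$ be a node of $T$ with nonempty cell $X_s=\{x_S=u\}$. For a leaf $v$ at or below $s$, let $\pi_v$ be the fraction of the points $x_i^u$ in $X_v$. These fractions sum to one. The coefficient of $\mu_v$ in $(\Pi_Se)(u)$ is $(1-1/M)^{|S|}\pi_v$, which is at least $1/\Omega$ for some $v$. Assumption 2 gives

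$$\Pr\bigl(|(\Pi_Se)(u)|\le4\Omega\tau\ \big|\ T,\boldsymbol k,x^n\bigr)\le c_0(8\Omega^2\tau)^\gamma.$$

There are at most $\Omega$ nodes, so none of these events occurs except with probability $\delta/2$. By (16) and induction on depth, the set of fixed features of every nonempty true cell is then accepted. Thus $(T,\boldsymbol k)\in\mathcal F$ with probability at least $1-\delta$, and (11) completes the proof. $\square$

For constant $\rho$ and $D_{\max}=O(\log K)$, the required sample size and the resulting time are polynomial in $K$ and $1/\delta$. This is a counterpart of [10] for dependent features. It does not contain that result, because deterministic Boolean leaves violate Assumption 2.

## 5. Limitations

The guarantees are averages over the prior and do not cover adversarial labels. The exponents in the running times are large, and we report no experiments. When many leaves contain very few points, Theorem 2 approximates the optimal risk but does not calculate the posterior. Whether its polylogarithmic factor can be removed remains open, as does the case $\rho=0$, in which a feature may be determined by the others.
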